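\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Lset}{\mathbb L}
\newcommand{\Sset}{\mathbb S}
\newcommand{\Aset}{\mathbb A}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}

\title{Learning for MPC with Discontinuous Value Functions:\\ Stability Guarantees \& Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning can tune a robust Model Predictive Control (MPC) scheme while the system is running, but the parameter updates can destabilize the closed loop. Gros and Zanon established stability under two hypotheses: the parameters converge linearly, and the MPC value function is Lipschitz continuous in the parameters. The first excludes most stochastic learners, and the second can fail in constrained nonlinear MPC. We replace each proposed parameter by the nearest one that preserves the Lyapunov decrease, and we suspend this requirement if an update takes too long. For a bounded transition density, we prove almost sure convergence and stability in probability when the value function is merely lower semicontinuous and the learner converges at any prescribed rate, however slow. Neither a rate nor convergence is needed for the Lyapunov decrease if the volume of the target set has no jump as large as the inverse of the density bound. If both conditions are dropped, convergence holds in time average. Counterexamples show that the volume threshold is exact, that the density bound cannot be omitted, and that no rule which only accepts, delays or rejects proposals achieves these guarantees.
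\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) produces policies that satisfy constraints in spite of model errors and disturbances, and its value function certifies convergence to a target set \cite{Rawlings2017}. Its performance depends on the model, cost and constraints that the designer selects. Reinforcement Learning (RL) can adjust all of these from closed-loop data \cite{Gros2020}, and can be restricted to parameters for which the MPC scheme is safe and stabilizing \cite{Zanon2021}.

A sequence of safe and stabilizing policies need not be safe or stabilizing. Gros and Zanon \cite{GZ} studied this problem for generic robust MPC schemes. They obtain safety by implementing a new parameter only when its MPC problem is feasible. Their main stability result \cite[Theorem~5]{GZ} concerns the joint state-parameter space, and requires that the parameters $\theta_p$ and the value functions $\hat V_\theta$ satisfy
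\begin{align}
\|\theta_{p+1}-\theta_\star\|&\le r\,\|\theta_p-\theta_\star\|,\qquad r<1,\label{eq:linear}\\
|\hat V_{\theta_{p+1}}(s)-\hat V_{\theta_p}(s)|&\le \alpha_V\|\theta_{p+1}-\theta_p\|,\label{eq:lipschitz}
\end{align}
the latter at all states feasible for both parameters. Their input-to-state stability result \cite[Theorem~6]{GZ} dispenses with \eqref{eq:linear}, but retains a continuity condition on $\hat V_\theta$. Both hypotheses are restrictive. Stochastic gradient methods typically converge at a polynomial rate, and the value function of a constrained nonlinear MPC scheme can be discontinuous even if its data are continuous \cite{Grimm2004,Rawlings2017}.

Related work either exploits more structure or filters the updates. Stability under online model adaptation has recently been proved for particular tube formulations \cite{Dey2026,Lei2026}, and for Lipschitz systems that are linear in the unknown parameters \cite{Koehler2026}. Maiworm, Limon and Findeisen \cite{Maiworm} accept a new model only if it does not increase the optimal cost, and they note that this test can discard useful data. Saccani, Furieri and Ferrari-Trecate \cite{Saccani2026} admit updates of a neural controller under a gain budget, for disturbances in $\ell_p$. Dwell-time logic \cite{Hespanha1999} postpones the updates. To our knowledge, no available result ensures that both the state and the implemented parameter converge when the value function is discontinuous in the parameter.

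This paper provides such a result. We assume compactness and lower semicontinuity, which hold for MPC schemes with continuous data and compact constraints, together with the bounded transition density already assumed in \cite{GZ}. We prove the following.
\begin{enumerate}
\item Condition \eqref{eq:lipschitz} can be removed, and at the same time \eqref{eq:linear} can be replaced by any prescribed rate (Theorem~\ref{th:main}). The implemented parameters essentially retain the actual rate of the learner (Theorem~\ref{th:rate}).
\item If the jumps in the volume of the target set are below the inverse of the density bound, every proposal of an arbitrary learner can be implemented exactly, with the Lyapunov decrease of a fixed MPC scheme (Theorem~\ref{th:any}).
\item With neither a rate nor this volume condition, convergence holds in time average (Theorem~\ref{th:average}), and no update rule can guarantee ordinary convergence (Theorem~\ref{th:lower}).
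\end{enumerate}
Items 2 and 3 also use a connectivity condition on the parameter set, and item 3 uses a weak form of the continuity of the feasible sets assumed in \cite{GZ}. Our update rule differs from those of \cite{GZ}, and Theorem~\ref{th:lower} shows that it has to.

The rule combines known ideas. Selecting the admissible value nearest to a requested one is the principle of command governors \cite{Bemporad1997,Garone2017}; see also the parameter governors of \cite{Kolmanovsky2006}. Our admissibility test is akin to that of \cite{Maiworm}. Bounding the probability of a blocked update by a volume is taken from \cite[Lemma~2]{GZ}, and noise is used in \cite{Li2020} to prove that a governor for linear Gaussian systems reaches a constant command. The new observation is that, near $\theta_\star$, the noise is likely to place the state in the target set of $\theta_\star$ itself. The projection can then use $\theta_\star$ as a candidate without knowing it, and no continuity is required.

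Sections~\ref{sec:background} and~\ref{sec:mpc} describe the system, the learner and the MPC schemes. Section~\ref{sec:feas} introduces the update rule and shows that it is safe and non-blocking. Stability is treated in Section~\ref{sec:stab}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} closes the paper.

\section{Background}\label{sec:background}

The real system has state $s_i\in\mathbb R^n$, action $a_i$ and transition density $\varphi[\,s_{i+1}\,|\,s_i,a_i\,]$, where $i$ is the physical time. It operates safely if $s_i\in\X$ and $a_i\in\mathbb U$ for all $i$. We write $\F_i$ for the information available once $a_i$ has been selected, including any randomization used so far. Conditionally on $\F_i$, the state $s_{i+1}$ has density $\varphi[\,\cdot\,|\,s_i,a_i\,]$. The Lebesgue measure on $\mathbb R^n$ is denoted by $\mu$.

The policy parameters belong to a fixed compact metric space $(\Theta,d)$ of diameter $D$, e.g., a compact set of vectors with the Euclidean distance. A \emph{learner} delivers proposals $\hat\theta_1,\hat\theta_2,\ldots\in\Theta$. Proposal $\hat\theta_p$ is delivered at a stopping time $\tau_p$ and is $\F_{\tau_p}$-measurable. The learner is otherwise arbitrary, so that policy gradient methods, $Q$-learning and system identification are all covered. We distinguish the proposals from the parameter $\theta_i$ that is \emph{implemented} at time $i$.

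\section{Safe \& Stable Robust MPC Policies}\label{sec:mpc}

We write a generic robust MPC scheme as
\begin{equation}\label{eq:mpc}
\hat V_\theta(s)=\min_v\ f_\theta(v,s)\quad\text{s.t.}\quad(\theta,s,v)\in\mathcal Z,
\end{equation}
where $v$ parametrizes the predicted policies and $\mathcal Z$ collects the tube, input and terminal constraints. The set of states at which \eqref{eq:mpc} is feasible is $\X^0_\theta\subseteq\X$, and the first optimal action is $\pi_\theta(s)\in\mathbb U$. Ties are broken measurably throughout.

As in \cite{GZ}, learning is restricted to parameters whose MPC scheme is recursively feasible and stabilizing for its model. That is, there is $\gamma\in(0,1)$ such that for all $\theta\in\Theta$ the set $\X_\theta^0$ is nonempty and, for some $\delta_\theta\ge0$,
\begin{equation}\label{eq:lyap}
s_+\in\X^0_\theta,\qquad \hat V_\theta(s_+)\le\gamma\hat V_\theta(s)+\delta_\theta
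\end{equation}
for every $s\in\X^0_\theta$ and every successor $s_+$ that the model allows under $\pi_\theta(s)$. We assume that these models cover the support of $\varphi$, so that \eqref{eq:lyap} holds almost surely for the real system. If this coverage is only believed with probability $\sigma$, as in the notion of $\sigma$-safety of \cite{GZ}, our almost sure statements hold with probability at least $\sigma$.

We will work with the excess value and its level sets,
\[
E_\theta(s)=\max\Big\{0,\ \hat V_\theta(s)-\frac{\delta_\theta}{1-\gamma}\Big\},\qquad
\Sset_\theta(b)=\{s\in\X^0_\theta\mid E_\theta(s)\le b\},\quad b\ge0 .
\]
The target set of \cite{GZ} is $\Lset_\theta=\Sset_\theta(0)$. Subtracting $\delta_\theta/(1-\gamma)$ from both sides of the inequality in \eqref{eq:lyap} gives
\begin{equation}\label{eq:decrease}
s_+\in\Sset_\theta\big(\gamma E_\theta(s)\big).
\end{equation}

\begin{Assumption}\label{ass:standing}
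The following holds in Sections~\ref{sec:mpc}--\ref{sec:stab}.
\begin{enumerate}
\item The set $\{(\theta,s)\mid\theta\in\Theta,\ s\in\X^0_\theta\}$ is compact. On this set, $(\theta,s)\mapsto E_\theta(s)$ is lower semicontinuous and bounded by some $\bar E>0$.
\item The transition density satisfies $\varphi\le\bar\varphi<\infty$.
\end{enumerate}
\end{Assumption}

Item 2 is \cite[Assumption~1.2]{GZ}. Item 1 holds if $\mathcal Z$ is compact and $f_\theta(v,s)$ and $\delta_\theta$ are continuous in their arguments, including $\theta$. Indeed, along any convergent sequence $(\theta_k,s_k)$, every cluster point of the minimizers is feasible for the limit problem. No convexity, constraint qualification or second-order condition is involved. We have $\Sset_\theta(\bar E)=\X^0_\theta$. Moreover, $\Lset_\theta$ is nonempty, since $E_\theta$ attains its minimum and \eqref{eq:decrease} forces this minimum to be zero.

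\subsection{Level Sets under Parameter Changes}

Under Assumption~\ref{ass:standing}, a small change of parameter can make a level set collapse, but cannot make it much larger. The next definition measures the collapse.

\begin{Definition}
The \emph{volume jump} at parameter $\theta$ and level $b$ is
\[
j(\theta,b)=\mu(\Sset_\theta(b))-\lim_{r\downarrow0}\ \inf_{d(\theta',\theta)\le r}\mu(\Sset_{\theta'}(b))\ \ge 0 .
\]
We write $j_{\Lset}(\theta)=j(\theta,0)$ for the target set and $j_{\X}(\theta)=j(\theta,\bar E)$ for the feasible set.
\end{Definition}

\begin{Lemma}\label{lem:outer}
If $\theta_k\to\theta$ and $b_k\to b$, then
\[
\mu\big(\Sset_{\theta_k}(b_k)\setminus\Sset_\theta(b)\big)\to0,\qquad
\sup_{s\in\Sset_{\theta_k}(b_k)}\dist\big(s,\Sset_\theta(b)\big)\to0 .
\]
\end{Lemma}
\begin{proof}
By Assumption~\ref{ass:standing}.1, the set $\{(\theta,b,s)\mid s\in\Sset_\theta(b)\}$ is closed, and all level sets lie in one compact set. A point outside $\Sset_\theta(b)$ therefore belongs to only finitely many sets $\Sset_{\theta_k}(b_k)$, and the first limit follows by dominated convergence. Likewise, every cluster point of a sequence $s_k\in\Sset_{\theta_k}(b_k)$ lies in $\Sset_\theta(b)$, which gives the second limit.
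\end{proof}

\begin{Lemma}\label{lem:uniform}
Let $b\ge0$, and let $\Omega\subseteq\Theta$ be nonempty and compact with $\bar\varphi\,j(\theta,b)<1$ for all $\theta\in\Omega$. Then, for all sufficiently small $h>0$,
\[
\bar\varphi\,\mu\big(\Sset_\theta(b')\setminus\Sset_{\theta'}(b)\big)\le1-h
\]
whenever $d(\theta,\Omega)\le h$, $d(\theta,\theta')\le h$ and $|b'-b|\le h$.
\end{Lemma}
\begin{proof}
If the claim holds for one $h$, it holds for all smaller ones. Suppose that it fails for every $h=1/k$, at points $\theta_k,\theta_k',b_k$. Then $b_k\to b$ and, along a subsequence, $\theta_k$ and $\theta_k'$ converge to the same $\theta\in\Omega$. With $C=\Sset_\theta(b)$ and $C_k=\Sset_{\theta_k'}(b)$,
\[
\mu\big(\Sset_{\theta_k}(b_k)\setminus C_k\big)\le
\mu\big(\Sset_{\theta_k}(b_k)\setminus C\big)+\mu(C_k\setminus C)+\mu(C)-\mu(C_k).
\]
The first two terms vanish by Lemma~\ref{lem:outer}, so the upper limit of the left side is at most $j(\theta,b)$. Hence $1\le\bar\varphi\,j(\theta,b)$, a contradiction.
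\end{proof}

\section{Recursive Feasibility with Projected Parameter Updates}\label{sec:feas}

The update rule is tuned by a nonincreasing sequence of tolerances $\rho_p\ge0$ and a nondecreasing sequence of positive integer deadlines $\ell_p$, $p\geq 1$. Except in Theorem~\ref{th:any}, we require
\begin{equation}\label{eq:tuning}
\rho_p\to0,\qquad \ell_p/\log p\to\infty .
\end{equation}
One such choice is $\rho_p=1/\log(p+2)$ and $\ell_p=\lceil\log^2(p+2)\rceil$. We abbreviate $E_i=E_{\theta_i}(s_i)$.

\begin{Algorithm}[Projected updates]\label{alg}
Start from $\theta_0\in\Theta$ and $s_0\in\X^0_{\theta_0}$, and apply $a_i=\pi_{\theta_i}(s_i)$ at all times. After $\hat\theta_p$ is delivered, \emph{update $p$} runs as follows at $i=\tau_p+1,\tau_p+2,\ldots$
\begin{enumerate}
\item If $i-\tau_p\le\ell_p$, set $b_i=\gamma E_{i-1}$. Otherwise set $b_i=\bar E$, and call the instant $i$ \emph{released}.
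\item Measure $s_i$ and select
\begin{equation}\label{eq:projection}
\theta_i\in\arg\min_{\theta\in\Theta}\ d(\theta,\hat\theta_p)\quad\text{s.t.}\quad s_i\in\Sset_\theta(b_i).
\end{equation}
\item If $d(\theta_i,\hat\theta_p)\le\rho_p$, the update is \emph{completed}, with duration $T_p=i-\tau_p$.
\end{enumerate}
The next proposal is delivered at some finite time $\tau_{p+1}\ge\tau_p+T_p$. At instants that belong to no update, $\theta_i=\theta_{i-1}$.
\end{Algorithm}

We set $T_p=\infty$ if update $p$ never completes, and $T_p=0$ if it never starts. Problem \eqref{eq:projection} is a single-level program in $(\theta,v)$, with constraints $(\theta,s_i,v)\in\mathcal Z$ and $f_\theta(v,s_i)\le\delta_\theta/(1-\gamma)+b_i$. At a released instant the second constraint can be dropped, which leaves the feasibility condition of \cite{GZ}. Neither $\bar\varphi$ nor $\bar E$ needs to be known.

\begin{Lemma}\label{lem:basic}
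Almost surely, Algorithm~\ref{alg} is well defined, $s_i\in\X^0_{\theta_i}$ for all $i$, and
\begin{equation}\label{eq:Edecrease}
E_i\le\gamma E_{i-1}\quad\text{at every instant $i\ge1$ that is not released.}
\end{equation}
Moreover, $d(\theta_i,\hat\theta_p)$ is nonincreasing for $\tau_p\le i\le\tau_{p+1}$. For these $i$, with $\hat\theta_0=\theta_0$ and $\rho_0=0$,
\begin{equation}\label{eq:ball}
d(\theta_i,\hat\theta_p)\le d(\hat\theta_p,\hat\theta_{p-1})+\rho_{p-1}.
\end{equation}
\end{Lemma}
\begin{proof}
Suppose that $s_{i-1}\in\X^0_{\theta_{i-1}}$. By \eqref{eq:decrease}, $s_i\in\Sset_{\theta_{i-1}}(\gamma E_{i-1})$, which settles the instants outside the updates. During an update, it shows that $\theta_{i-1}$ is feasible for \eqref{eq:projection}. The feasible set is compact, so a minimizer exists. It satisfies $s_i\in\Sset_{\theta_i}(b_i)$ and is at least as close to $\hat\theta_p$ as $\theta_{i-1}$. Finally, $d(\theta_{\tau_p},\hat\theta_{p-1})\le\rho_{p-1}$, which gives \eqref{eq:ball}.
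\end{proof}

To bound the duration of the updates, we use a standard supermartingale estimate.

\begin{Lemma}\label{lem:trials}
Let $h\in(0,1]$. Suppose that each instant $i\ge1$ is declared a trial or not on the basis of $\F_{i-1}$. Suppose also that the success of a trial at time $i$ is an event in $\F_i$, with probability at least $h$ given $\F_{i-1}$. Let $N_i$ and $K_i$ count the trials and the successful trials up to time $i$. Then
\[
\Prob\Big[\sup_{i\ge0}\big(hN_i/2-K_i\big)\ge x\Big]\le\exp(-x)\qquad\text{for all }x\in\mathbb R.
\]
\end{Lemma}
\begin{proof}
At a trial, the conditional expectation of $\exp(K_{i-1}-K_i)$ is at most $1-h(1-\exp(-1))\le\exp(-h/2)$. Hence $\exp(hN_i/2-K_i)$ is a nonnegative supermartingale starting at one, and the claim is its maximal inequality \cite{Durrett}.
\end{proof}

For $h\in(0,1]$ and an instant $i$ of update $p$, define
\[
r_i=\max\big\{\rho_p,\ d(\theta_{i-1},\hat\theta_p)-h\big\},\qquad
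\Aset_i^h=\Sset_{\theta_{i-1}}(b_i)\ \setminus\bigcup_{d(\theta,\hat\theta_p)\le r_i}\Sset_\theta(b_i).
\]
At the states in $\Aset_i^h$, the projection can neither complete the update nor advance by $h$. We call $i$ \emph{$h$-regular} if $\bar\varphi\,\mu(\Aset_i^h)\le1-h$, and \emph{$h$-successful} if $s_i\notin\Aset_i^h$. Both sets in the difference have closed graphs as functions of $(\theta_{i-1},\hat\theta_p,b_i,r_i)$, and these quantities are known at time $i-1$. Regularity is therefore an event in $\F_{i-1}$. By Assumption~\ref{ass:standing}.2, an $h$-regular instant is $h$-successful with conditional probability at least $h$.

\begin{Lemma}\label{lem:progress}
An update contains at most $\bar K_h=1+D/h$ instants that are $h$-successful. The number $M_p^h$ of $h$-regular instants of update $p$ satisfies
\[
\Prob[M_p^h\ge m]\le\exp(\bar K_h-hm/2)\qquad\text{for all }m\ge0.
\]
\end{Lemma}
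\begin{proof}
Since $s_i\in\Sset_{\theta_{i-1}}(b_i)$, success implies $d(\theta_i,\hat\theta_p)\le r_i$. Then either the update is completed, or the distance to $\hat\theta_p$ drops by at least $h$. This distance starts at no more than $D$ and never increases, which proves the first claim. The second follows from Lemma~\ref{lem:trials}, with the $h$-regular instants of update $p$ as trials.
\end{proof}

To reach a distant proposal, the parameter needs a path along which feasibility can be maintained.

\begin{Assumption}\label{ass:path}
\leavevmode
\begin{enumerate}
\item Any $\theta,\theta'\in\Theta$ are joined by a path in $\Theta$ of length $d(\theta,\theta')$.
\item For all $\theta\in\Theta$, $\bar\varphi\,j_\X(\theta)<1$.
\end{enumerate}
\end{Assumption}

Item 1 holds for a convex set with the Euclidean distance. For a nonconvex set, one can take $d$ to be the length of the shortest path, provided that $\Theta$ is compact in that metric. Item 2 is weaker than the continuity of the feasible sets used in the proof of \cite[Theorem~2]{GZ}, namely $\mu(\X^0_\theta\setminus\X^0_{\theta'})\to0$ as $\theta'\to\theta$, which implies $j_\X=0$.

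\begin{theorem}\label{th:feas}
For every learner, Algorithm~\ref{alg} ensures that $s_i\in\X$ and $a_i\in\mathbb U$ for all $i$, almost surely. Under Assumption~\ref{ass:path}, there is $h>0$, independent of the learner and of the tuning, such that every released instant is $h$-regular and
\begin{equation}\label{eq:delay}
\Prob[T_p\ge\ell_p+m]\le\exp(\bar K_h-hm/2)\qquad\text{for all }p\ge1,\ m\ge0.
\end{equation}
In particular, all updates are completed almost surely.
\end{theorem}
\begin{proof}
Safety follows from Lemma~\ref{lem:basic}. Take $h$ from Lemma~\ref{lem:uniform} with $\Omega=\Theta$ and $b=\bar E$, and let $i$ be a released instant of update $p$. A shortest path from $\theta_{i-1}$ to $\hat\theta_p$ contains a point $\theta'$ with
\begin{equation}\label{eq:step}
d(\theta_{i-1},\theta')\le h,\qquad d(\theta',\hat\theta_p)\le r_i .
\end{equation}
Thus $\Aset_i^h\subseteq\X^0_{\theta_{i-1}}\setminus\X^0_{\theta'}$, and $i$ is $h$-regular. It follows that $T_p\le\ell_p+M^h_p$, and Lemma~\ref{lem:progress} gives \eqref{eq:delay}.
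\end{proof}

The non-blocking results \cite[Theorems~2 and~4]{GZ} concern the eventual acceptance of some step, which may be very short. Theorem~\ref{th:feas} bounds the time needed for the whole step, up to the tolerance $\rho_p$.

\section{Stability of MPC with Projected Parameter Updates}\label{sec:stab}

By \eqref{eq:Edecrease}, the Lyapunov decrease can fail only at released instants. Our main result shows that there are finitely many of them under either of the following conditions on the realized proposals.
\begin{itemize}
\item[(R)] There is $\theta_\star\in\Theta$ such that $d(\hat\theta_p,\theta_\star)\le\rho_p$ for all large $p$.
\item[(V)] $d(\hat\theta_p,\hat\theta_{p-1})\to0$, and $\bar\varphi\,j_\Lset(\theta)<1$ at every cluster point $\theta$ of the proposals.
\end{itemize}
These conditions are events. In particular, $\theta_\star$ and the index from which (R) holds may be random, and are unknown to the algorithm. With $\rho_p=1/\log(p+2)$, condition (R) covers the linear rate \eqref{eq:linear} and every polynomial rate. Any slower rate is covered by a slower tolerance. Condition (V) involves no rate.

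\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:standing} holds, and run Algorithm~\ref{alg} with a tuning that satisfies \eqref{eq:tuning}.
\begin{enumerate}
\item[(a)] \emph{Convergence.} Consider the event that all updates are completed and that (R) or (V) holds. Almost surely on this event, $T_p=O(\log p)$, and there is a finite time $i_0$ such that
\begin{equation}\label{eq:main}
E_{\theta_i}(s_i)\le\gamma\,E_{\theta_{i-1}}(s_{i-1})\qquad\text{for all }i>i_0 .
\end{equation}
If in addition $\hat\theta_p\to\theta_\star$, as is the case under (R), then
\[
\theta_i\to\theta_\star,\qquad\dist(s_i,\Lset_{\theta_\star})\to0 .
\]
\item[(b)] \emph{Stability.} For every $\theta_\star\in\Theta$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that $E_0\le\eta$, $d(\theta_0,\theta_\star)\le\eta$, and $d(\hat\theta_p,\theta_\star)\le\min\{\eta,\rho_p\}$ for all $p\ge1$. Then, with probability at least $1-\varepsilon$, no instant is released and, for all $i\ge0$,
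\[
E_i\le\gamma^iE_0,\qquad d(\theta_i,\theta_\star)\le\varepsilon,\qquad\dist(s_i,\Lset_{\theta_\star})\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

Completion of the updates corresponds to the hypothesis of \cite[Theorem~5]{GZ} that the update conditions are met. Under Assumption~\ref{ass:path}, it has probability one.

\begin{proof}
(a) By Lemma~\ref{lem:progress} and the Borel--Cantelli lemma, almost surely, for every $h\in\{1/2,1/3,\ldots\}$,
\begin{equation}\label{eq:BC}
M_p^h\le\frac2h\big(\bar K_h+2\log p\big)\qquad\text{for all large }p .
\end{equation}
Fix a realization in the event of the statement for which \eqref{eq:BC} and the conclusions of Lemma~\ref{lem:basic} hold. The rest of the argument is deterministic, so $h$ and $\theta_\star$ may depend on the realization.

We claim that there is $h\in\{1/2,1/3,\ldots\}$ such that, for all large $p$, every instant $i$ of update $p$ with $b_i\le h$ is $h$-regular.

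Suppose first that (R) holds. By Lemma~\ref{lem:outer}, we can choose $h$ such that
\[
\bar\varphi\,\mu\big(\Sset_\theta(b)\setminus\Lset_{\theta_\star}\big)\le\tfrac12\le1-h
\qquad\text{if }d(\theta,\theta_\star)\le h,\ b\le h .
\]
For large $p$, \eqref{eq:ball} gives $d(\theta_{i-1},\theta_\star)\le h$ at every instant $i$ of update $p$. Also $d(\theta_\star,\hat\theta_p)\le\rho_p\le r_i$, so the union in the definition of $\Aset_i^h$ contains $\Sset_{\theta_\star}(b_i)\supseteq\Lset_{\theta_\star}$. Hence
\[
\Aset_i^h\subseteq\Sset_{\theta_{i-1}}(b_i)\setminus\Lset_{\theta_\star},
\]
and the claim follows.

Suppose next that (V) holds. Let $\Omega$ be the compact set of cluster points of the proposals, and take $h$ from Lemma~\ref{lem:uniform} with $b=0$. We have $d(\hat\theta_p,\Omega)\to0$, and the right side of \eqref{eq:ball} tends to zero. For large $p$, therefore, $\theta_{i-1}$ is within $h$ of both $\hat\theta_p$ and $\Omega$. Since $\Aset_i^h\subseteq\Sset_{\theta_{i-1}}(b_i)\setminus\Lset_{\hat\theta_p}$, the claim follows from Lemma~\ref{lem:uniform}.

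Now choose an integer $m_h\ge0$ with $\gamma^{m_h}\bar E\le h$. At an instant $i=\tau_p+m$ with $1\le m\le\min\{T_p,\ell_p\}$, \eqref{eq:Edecrease} gives $b_i\le\gamma^m\bar E$. For large $p$, all such instants with $m>m_h$ are thus $h$-regular. By \eqref{eq:BC},
\[
\min\{T_p,\ell_p\}\le m_h+M_p^h=O(\log p).
\]
Because $\ell_p/\log p\to\infty$, we obtain $T_p<\ell_p$ for all large $p$, and $T_p=O(\log p)$. The remaining updates are finite in number and in duration. Hence only finitely many instants are released, and \eqref{eq:main} follows from \eqref{eq:Edecrease}.

If $\hat\theta_p\to\theta_\star$, then $\theta_i\to\theta_\star$ by \eqref{eq:ball}. Since $s_i\in\Sset_{\theta_i}(E_i)$ and $E_i\to0$, Lemma~\ref{lem:outer} gives $\dist(s_i,\Lset_{\theta_\star})\to0$.

(b) By Lemma~\ref{lem:outer}, there is $r\in(0,\varepsilon]$ such that, if $d(\theta,\theta_\star)\le r$ and $b\le r$, then
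\begin{equation}\label{eq:near}
\bar\varphi\,\mu\big(\Sset_\theta(b)\setminus\Lset_{\theta_\star}\big)\le\tfrac12,\qquad
\sup_{s\in\Sset_\theta(b)}\dist(s,\Lset_{\theta_\star})\le\varepsilon .
\end{equation}
By \eqref{eq:tuning}, there is $P\ge1$ with $4\rho_P\le r$ and $\sum_{p>P}2^{-\ell_p}\le\varepsilon/2$. Using Lemma~\ref{lem:outer} again, choose $\eta\in(0,r/2]$ such that
\begin{equation}\label{eq:nearer}
\bar\varphi\,\mu\big(\Sset_\theta(b)\setminus\Lset_{\theta_\star}\big)\le\frac{\varepsilon}{2P}
\qquad\text{if }d(\theta,\theta_\star)\le2\eta,\ b\le\eta .
\end{equation}
Before the first release, $E_i\le\gamma^iE_0$ and $b_i\le\eta$. If $s_i\in\Lset_{\theta_\star}$ at an instant of update $p$, then $\theta_\star$ is feasible for \eqref{eq:projection}. In that case $d(\theta_i,\hat\theta_p)\le\min\{\eta,\rho_p\}$, so the update is completed with $d(\theta_i,\theta_\star)\le2\eta$. By \eqref{eq:nearer} and induction, with probability at least $1-\varepsilon/2$, each of the first $P$ updates is completed in this way at its first instant.

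For $p>P$ and $\tau_p\le i\le\tau_{p+1}$, \eqref{eq:ball} gives
\[
d(\theta_i,\theta_\star)\le2\rho_p+2\rho_{p-1}\le r .
\]
The first release can occur in update $p$ only if $s_i\notin\Lset_{\theta_\star}$ at each of its first $\ell_p$ instants. By \eqref{eq:near} and successive conditioning, the probability that the first release occurs in update $p$ is at most $2^{-\ell_p}$. With probability at least $1-\varepsilon$, there is thus no release, and $d(\theta_i,\theta_\star)\le r$ and $E_i\le\gamma^iE_0\le r$ for all $i$. The second inequality in \eqref{eq:near} completes the proof.
\end{proof}

\begin{Remark}
Theorem~\ref{th:main} yields a stochastic form of the joint asymptotic stability of \cite[Theorem~5]{GZ}, without \eqref{eq:lipschitz}. To see this, take the Euclidean distance and $\rho_p=1/\log(p+2)$. Proposals that satisfy \eqref{eq:linear} from $\hat\theta_0=\theta_0$ then satisfy (R), and they satisfy the hypothesis of (b) when $\theta_0$ is close enough to $\theta_\star$. The size of the initial state is measured by $E_0$, as befits a discontinuous Lyapunov function. Our stability proof uses the density bound, which \cite{GZ} needs only for the non-blocking results. Theorem~\ref{th:density} shows that it cannot be omitted.
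\end{Remark}

\begin{Remark}
Weakening \eqref{eq:linear} alone is routine. If $E_\theta(s)$ has a modulus of continuity $\omega$ in $\theta$, uniformly over the states feasible for both parameters, then any feasible updates give $E_i\le\gamma E_{i-1}+\omega(d(\theta_i,\theta_{i-1}))$. Vanishing steps then imply $E_i\to0$. Under Assumption~\ref{ass:standing} this argument is unavailable, since an arbitrarily small step can raise $E_i$ by a fixed amount.
\end{Remark}

A slowly decreasing tolerance might seem to slow down a fast learner. The next result shows that the loss is small, even though the algorithm does not know the actual rate.

\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:main}, let $\varepsilon_p\in[0,\rho_p]$ be a deterministic sequence. Consider the event that all updates are completed and that $d(\hat\theta_p,\theta_\star)\le\varepsilon_p$ for some $\theta_\star$ and all large $p$. Almost surely on this event, the fraction of updates with $T_p=1$ tends to one and, for all large $p$,
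\begin{equation}\label{eq:rate}
\max_{\tau_p\le i\le\tau_{p+1}}d(\theta_i,\theta_\star)\le2\sum_{k=p-\lceil\log p\rceil}^{p}\varepsilon_k .
\end{equation}
\end{theorem}
\begin{proof}
For an update $p$ that starts, put $i=\tau_p+1$ and
\[
\mathbb B_p=\Sset_{\theta_{i-1}}(b_i)\ \setminus\bigcup_{d(\theta,\hat\theta_p)\le\varepsilon_p}\Sset_\theta(b_i),\qquad q_p=\bar\varphi\,\mu(\mathbb B_p).
\]
Call $p$ bad if $s_i\in\mathbb B_p$, and good otherwise. The number $q_p$ is $\F_{\tau_p}$-measurable and bounds the conditional probability that $p$ is bad. A good update has $T_p=1$ and ends within $\varepsilon_p$ of $\hat\theta_p$.

On the event of the statement, (R) holds, and the union above contains $\Lset_{\theta_\star}$ for large $p$. Theorem~\ref{th:main}(a) and Lemma~\ref{lem:outer} then give $q_p\to0$. By the strong law for bounded martingale differences \cite{Durrett}, the fraction of bad updates tends to zero.

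The probability that the $\lceil\log p\rceil$ updates preceding $p$ are all bad, and all have $q_k\le\exp(-2)$, is at most $p^{-2}$. By the Borel--Cantelli lemma and $q_p\to0$, for every large $p$ there is a good $k$ with $p-\lceil\log p\rceil\le k<p$. By Lemma~\ref{lem:basic}, the distance to the current proposal can grow only when the proposal changes. For $\tau_p\le i\le\tau_{p+1}$ we therefore have
\[
d(\theta_i,\theta_\star)\le\varepsilon_k+\sum_{l=k+1}^pd(\hat\theta_l,\hat\theta_{l-1})+\varepsilon_p\le2\sum_{l=k}^p\varepsilon_l .\qedhere
\]
\end{proof}

For instance, a rate $O(p^{-a})$ of the learner becomes $O(p^{-a}\log p)$, and a rate $O(r^p)$ is retained up to a polynomial factor.

\subsection{Arbitrary Learners}

A learner with a constant step size need not satisfy (R) or (V). If the volume condition holds on all of $\Theta$, no condition on the learner is needed, and both the tolerance and the release can be removed.

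\begin{theorem}\label{th:any}
Suppose that Assumptions~\ref{ass:standing} and~\ref{ass:path}.1 hold, and that $\bar\varphi\,j_\Lset(\theta)<1$ for all $\theta\in\Theta$. Run Algorithm~\ref{alg} with $\rho_p=0$ and $\ell_p=\infty$. Then, for every learner, almost surely the system is safe, every proposal is implemented exactly, and
\[
E_{\theta_i}(s_i)\le\gamma^iE_{\theta_0}(s_0)\qquad\text{for all }i\ge0 .
\]
There are constants $h>0$ and $m_h$, independent of the learner, such that
\[
\Prob[T_p\ge m_h+m]\le\exp(\bar K_h-hm/2)\qquad\text{for all }p\ge1,\ m\ge0 .
\]
Almost surely, if $\hat\theta_p\to\theta_\star$, then $\theta_i\to\theta_\star$ and $\dist(s_i,\Lset_{\theta_\star})\to0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:basic} and~\ref{lem:progress} do not use \eqref{eq:tuning}. No instant is released, so safety and the decrease follow from Lemma~\ref{lem:basic}. Take $h$ from Lemma~\ref{lem:uniform} with $\Omega=\Theta$ and $b=0$, and an integer $m_h\ge0$ with $\gamma^{m_h}\bar E\le h$. At an instant $i>\tau_p+m_h$ of update $p$ we have $b_i\le h$. With $\theta'$ as in \eqref{eq:step}, $\Aset_i^h\subseteq\Sset_{\theta_{i-1}}(b_i)\setminus\Lset_{\theta'}$, so $i$ is $h$-regular. Hence $T_p\le m_h+M_p^h$, and Lemma~\ref{lem:progress} gives the tail bound. Every update is thus completed, and $\rho_p=0$ means that it ends at $\hat\theta_p$. The last claim follows from \eqref{eq:ball} and Lemma~\ref{lem:outer}.
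\end{proof}

We finally impose no condition on either the learner or the target sets. Define
\[
\nu(T)=\max\{k\ge0\mid\ell_1+\dots+\ell_k\le T\}.
\]
Since $\ell_p\to\infty$, we have $\nu(T)/T\to0$.

\begin{theorem}\label{th:average}
Suppose that Assumptions~\ref{ass:standing}--\ref{ass:path} and \eqref{eq:tuning} hold, and take $h$ from Theorem~\ref{th:feas}. For every learner there is a random variable $\xi\ge0$, with $\Prob[\xi\ge x]\le\exp(-x)$, such that almost surely
\begin{equation}\label{eq:average}
\sum_{i=0}^TE_i\le\frac1{1-\gamma}\Big(E_0+\frac{2\bar E}{h}\big(\bar K_h\,\nu(T)+\xi\big)\Big)\qquad\text{for all }T .
\end{equation}
Almost surely, if $\hat\theta_p\to\theta_\star$, then $\theta_i\to\theta_\star$ and $\frac1T\sum_{i=1}^T\dist(s_i,\Lset_{\theta_\star})\to0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:trials} with the released instants as trials, which are $h$-regular by Theorem~\ref{th:feas}. Let $\xi=\sup_i(hN_i/2-K_i)$. Update $p$ uses $\ell_p$ instants before any release, and $\ell_p$ is nondecreasing. At most $\nu(T)$ updates therefore have a released instant by time $T$. Lemma~\ref{lem:progress} gives $K_T\le\bar K_h\nu(T)$, whence $N_T\le(2/h)(\bar K_h\nu(T)+\xi)$. By \eqref{eq:Edecrease} and $E_i\le\bar E$,
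\[
\sum_{i=0}^TE_i\le E_0+\gamma\sum_{i=0}^TE_i+\bar E\,N_T,
\]
which proves \eqref{eq:average}.

Suppose that $\hat\theta_p\to\theta_\star$. All updates are completed, so $\theta_i\to\theta_\star$ by \eqref{eq:ball}. Given $\varepsilon>0$, Lemma~\ref{lem:outer} provides $\eta>0$ such that $\dist(s_i,\Lset_{\theta_\star})\le\varepsilon$ for all large $i$ with $E_i\le\eta$. By \eqref{eq:average}, the fraction of instants with $E_i>\eta$ tends to zero. The distances are bounded, so the upper limit of their average is at most $\varepsilon$.
\end{proof}

\section{Examples}\label{sec:examples}

Two analytical examples delimit the results above. Both use the scalar system and model
\[
s_{i+1}=a_i+w_i,\qquad w_i\in[-1,1].
\]
Unless stated otherwise, the $w_i$ are independent and uniform, so that $\bar\varphi=1/2$. Both MPC schemes have horizon one, a continuous cost, a compact set $\mathcal Z$, an interval $\Theta$, and $\X^0_\theta=\X$ for all $\theta$. Assumptions~\ref{ass:standing} and~\ref{ass:path} thus hold. Their constraints on $v$ can be put in the form used in \cite{GZ} by adding a dummy input, equal to the distance from $(\theta,s,v)$ to $\mathcal Z$ and constrained to be zero.

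An \emph{update rule} is any causal, possibly randomized, way of selecting $\theta_i\in\Theta$. It reads infinitely many proposals, at most one per instant, and it may know the system and the MPC scheme exactly.

\subsection{A Jump of the Target Set}

Let $\Theta=[-1,1]$, $\theta_0=1$, $\X=[-7,7]$, $\mathbb U=[-6,6]$, and
\[
g(y)=\max\{0,\ y-3,\ 4(1-y)\},\qquad\kappa(y)=4-2\max\{-1,\min\{y,1\}\}.
\]
The MPC scheme and its action are
\begin{equation}\label{eq:ex1}
\hat V_\theta(s)=\min_{v\in\{-1,1\}}\ g(vs)\quad\text{s.t.}\quad\theta v\ge0,\qquad\qquad a=v\,\kappa(vs).
\end{equation}
Since $\kappa$ takes values in $[2,6]$, the state and input constraints are always met. With $y=vs$ we have $1\le vs_+\le\kappa(y)+1$, and so
\[
g(vs_+)\le\kappa(y)-2\le2\max\{0,1-y\}\le g(y)/2 .
\]
The same $v$ is feasible at $s_+$, so \eqref{eq:lyap} holds with $\gamma=1/2$ and $\delta_\theta=0$. The target set is $[1,3]$ for $\theta>0$, is $[-3,-1]$ for $\theta<0$, and is their union for $\theta=0$. The usual Lyapunov bounds hold uniformly, since $\dist(s,\Lset_\theta)\le\hat V_\theta(s)\le4\dist(s,\Lset_\theta)$. The volume jump vanishes for $\theta\ne0$, and
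\[
\bar\varphi\,j_\Lset(0)=\tfrac12(4-2)=1 .
\]

\begin{theorem}\label{th:lower}
For the MPC scheme \eqref{eq:ex1}, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] For every update rule there is a learner whose proposals converge to some $\theta_\star$, while $\limsup_i\dist(s_i,\Lset_{\theta_\star})\ge2$.
\item[(b)] For every update rule that selects $\theta_i$ among $\theta_0$ and the proposals received so far, there is a learner with $|\hat\theta_p|=2^{-p}$ such that $\theta_i\not\to0$ or $\limsup_i\dist(s_i,\Lset_0)\ge2$.
\item[(c)] Let $\hat\theta_p=(-1)^p$, with $\tau_1=0$ and $\tau_{p+1}=\tau_p+T_p$. Every update rule that completes each update $p$ within $\ell_p$ instants, with a tolerance below one, has $\sum_{i=0}^TE_i\ge8\,\nu(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v_i$ be the minimizer in \eqref{eq:ex1} at time $i$. We have $v_{i-1}s_i\ge1$ for all $i\ge1$. Call $i$ a switch if $v_i\ne v_{i-1}$. At a switch $v_is_i\le-1$, so $E_i\ge8$ and $|s_{i+1}|\ge5$. The state $s_{i+1}$ is then at distance at least $2$ from every target set.

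(a) The learner runs in phases $k=1,2,\ldots$ In phase $k$ it proposes $(-1)^k/k$ whenever asked. The phase ends at the first instant with $v_i=(-1)^k$ that follows a proposal of this phase. If all phases end, the proposals converge to $0$ and there are infinitely many switches. If phase $k$ never ends, the proposals converge to $\theta_\star=(-1)^k/k$. In that case $(-1)^ks_i\le-1$ for all large $i$, so $\dist(s_i,\Lset_{\theta_\star})\ge2$.

(b) Let $\hat\theta_p=-2^{-p}\sign(\theta_{\tau_p})$. All implemented parameters are nonzero, so $v_i=\sign(\theta_i)$. If there are infinitely many switches, the second alternative holds. Otherwise the sign of $\theta_i$ is eventually constant, and all later proposals have the opposite sign. Then $\theta_i$ stays in a finite set of nonzero numbers, and $\theta_i\not\to0$.

(c) Each update contains a switch, and at least $\nu(T)$ updates are completed by time $T$.
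\end{proof}

By (a), the inequality $\bar\varphi\,j_\Lset<1$ in (V) and in Theorem~\ref{th:any} cannot be weakened to $\bar\varphi\,j_\Lset\le1$, whatever the update rule. For the same reason, (R) cannot be replaced by mere convergence, and the time average in Theorem~\ref{th:average} cannot be removed. Item (c) shows that the order $\nu(T)$ in \eqref{eq:average} is unavoidable for rules that meet the deadlines.

The learner in (b) satisfies \eqref{eq:linear} with $r=1/2$. Item (b) covers all acceptance tests and dwell-time rules. It also covers both rules of \cite{GZ}, which accept every proposal here because $\X^0_\theta$ does not depend on $\theta$. Algorithm~\ref{alg} escapes the obstruction as follows. If $s_i\in[1,3]$, $b_i=0$ and $-\rho_p\le\hat\theta_p<0$, the projection returns $\theta_i=0$. This parameter was never proposed, and it completes the update without a switch.

\subsection{A Moving Discontinuity of the Value Function}

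Let $\Theta=[0,1]$, $\X=[-1,7]$, $\mathbb U=[0,6]$ and $y=s-\theta$. The MPC scheme selects the cheapest feasible mode $v$ in the following table.
\begin{center}
\begin{tabular}{cccc}
mode $v$&constraint&cost&action\\\hline
1&$|y|\le1$&$|y|$&$\theta$\\
2&$4\le y\le6$&$3$&$\theta$\\
3&none&$4$&$\theta+5$
\end{tabular}
\end{center}
For a fixed parameter, mode 3 is followed by mode 2, and modes 1 and 2 are followed by mode 1. Hence \eqref{eq:lyap} holds with $\gamma=1/2$ and $\delta_\theta=1$. Moreover, $|y|/2\le\hat V_\theta(s)\le4|y|$ and $\Lset_\theta=[\theta-1,\theta+1]\subseteq[-1,2]$.

Here $\sup_s|\hat V_\theta(s)-\hat V_{\theta'}(s)|\ge3$ for every pair $\theta\ne\theta'$, so the value function has no modulus of continuity in the parameter. Nevertheless $j_\Lset=0$, and Theorem~\ref{th:any} applies to every learner.

Each $\hat V_\theta$ is discontinuous at finitely many states only. One might therefore expect, as suggested in \cite{GZ}, that the discontinuities can be ignored. To see that they cannot, implement $\theta_i=1/2+(-1)^i/(2i)$, $i\ge1$, without projection. If the mode at time $i-1$ is 1 or 2, then the mode at time $i$ is 3 with conditional probability $|\theta_i-\theta_{i-1}|/2$. These numbers have a divergent sum. By the conditional Borel--Cantelli lemma \cite{Durrett}, mode 3 occurs infinitely often almost surely, and each occurrence is followed by a state $s\ge4$.

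The same scheme shows that bounded disturbances without a density are not sufficient.

\begin{theorem}\label{th:density}
For this MPC scheme and every update rule, there are a learner with $|\hat\theta_p-\theta_\star|\le3^{-p}$ and a causal disturbance sequence $w_i\in\{-1,1\}$ such that $\dist(s_i,\Lset_{\theta_\star})\not\to0$.
\end{theorem}
\begin{proof}
Let $I_0=[0,1]$. Once $\theta_i$ is selected, let $I_{i+1}$ be a closed outer third of $I_i$ that does not contain $\theta_i$. Let $\theta_\star$ be the common point of these intervals, so that $\theta_i\ne\theta_\star$ for all $i$. The learner proposes the midpoint of $I_{\tau_p+1}$. This is within $3^{-p}$ of $\theta_\star$, because $\tau_p\ge p-1$. The disturbance is $w_i=\sign(\theta_i-\theta_\star)$, which is determined by $\theta_i$ and $I_{i+1}$.

Suppose that $\dist(s_i,\Lset_{\theta_\star})\to0$. Then $s_i<4$ for large $i$. Mode 2 requires $s_i\ge4$ and mode 3 produces $s_{i+1}\ge4$, so the mode is eventually always 1. From then on, $s_{i+1}=\theta_i+w_i$ and $|s_{i+1}-\theta_{i+1}|\le1$, which implies $w_i(\theta_{i+1}-\theta_i)\ge0$. The positive sequence $|\theta_i-\theta_\star|$ is therefore eventually nondecreasing. It also equals $\dist(s_{i+1},\Lset_{\theta_\star})$ for large $i$, a contradiction.
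\end{proof}

\section{Conclusions}\label{sec:conclusions}

Stable learning for robust MPC requires neither a linearly convergent learner nor a value function that is continuous in the parameters. With projected updates and a bounded transition density, lower semicontinuity suffices as soon as the learner has a prescribed rate or the volume of the target set has no jump as large as $1/\bar\varphi$. This threshold is exact. Without either condition, convergence can be guaranteed in time average but not in the ordinary sense.

The analysis assumes a fixed admissible parameter set and global solutions of the MPC and projection problems. It does not prove that a particular learner converges in closed loop. Admissible sets that shrink with the data, and projections computed by local solvers, remain to be studied.

\end{document}
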